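# Large updates can stall a kernel-based interior-point algorithm for semidefinite optimization when the Newton system is solved by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeffal and Djeffal gave iteration bounds for an interior-point method for semidefinite optimization based on the kernel function $(m+1)t^2-(m+2)t+t^{-m}$, $m>4$. They analyze the Nesterov–Todd direction, but state the algorithm with the overdetermined, unsymmetrized Newton system. We determine how far their bounds extend to the least-squares solution of that system, for strictly feasible iterates and a common primal-dual step size. Fix $m$ and a threshold $\tau>0$. Once the update parameter $\theta$ exceeds a constant times $1/\sqrt n$, there is a problem with one constraint and diagonal data, and a start within the threshold, whose first inner loop never ends. For the classical right-hand side this holds for all step sizes. For the kernel right-hand side it holds for exact line search and for safeguarded descent steps. If $\tau$ and $n$ exceed an absolute multiple of $m$, both directions can fail for all $\theta$ and all step sizes. For the kernel right-hand side with exact line search, the critical update has order $1/\sqrt n$ for fixed $m$ and subcritical $\tau$, and the critical threshold for large $n$ is $6m+O(\log m)$.

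*Keywords:* semidefinite optimization, interior-point methods, kernel function, Gauss–Newton direction, nonconvergence.

*AMS Subject Classification:* 90C22, 90C51.

## 1 Introduction

Peng, Roos and Terlaky [9] and Bai, El Ghami and Roos [1] improved the complexity of large-update interior-point methods (IPMs) by replacing the logarithmic barrier with other kernel functions. Djeffal and Djeffal [4] applied this approach to semidefinite optimization (SDO) with
$$\psi(t)=(m+1)t^2-(m+2)t+t^{-m},\qquad m>4. \tag{1}$$
They give a polynomial bound for large updates, and a bound of order $m^{3/2}\sqrt n\log(n\mu^0/\varepsilon)$ for small updates.

Their analysis concerns the Nesterov–Todd (NT) direction. However, the two systems they give for computing the direction, (3) and (13) of [4], have the unsymmetrized left-hand side $X\Delta S+\Delta XS$. The first is the one called by their algorithm, and the second has the kernel function on its right-hand side. In general neither has a symmetric solution. The standard way to use such a system without symmetrizing it is least squares, which gives the Gauss–Newton direction of Kruk et al. [5].

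De Klerk et al. [2] proved a polynomial bound for a rescaled variant of that direction. Kruk and Wolkowicz [6] proved convergence of an infeasible short-step method for the unscaled direction, assuming strict complementarity, uniqueness and an estimate of a singular value. The closest negative result we know is that of Muramatsu and Vanderbei [8]. They showed that primal-dual affine scaling, which has no centering term, can converge to a nonoptimal point for several symmetrized directions. Wächter and Biegler [10] showed that line-search IPMs can jam at the boundary on a nonconvex problem. Our first example uses a trap of that kind, together with the repetition of one variable, a device familiar from [3].

In this paper we show that the large-update bound of [4] has no counterpart for the least-squares direction, because the algorithm need not terminate.

- For fixed $m$ and any $\tau>0$, it can fail as soon as $\theta\ge\Lambda/\sqrt n$, where $\Lambda$ does not depend on $n$ (Theorem 1). The step sizes are arbitrary for the classical right-hand side. For the kernel right-hand side they are safeguarded in the sense of Section 2.3.
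- If $\tau,n\ge c_0m$, with $c_0$ absolute, both directions can fail for every $\theta$ and all step sizes (Theorem 2). For large $n$ this includes the customary choice $\tau=\Theta(n)$, $m=\Theta(\log n)$.
- If $\tau\ge 6m+4$ and $n$ is large, the kernel direction can increase the proximity function for every positive step (Theorem 3).

Theorem 4 and Proposition 1 are converses for small updates, included to show that the examples are sharp. Their proofs adapt arguments of [4] and Monteiro [7]. None of our results contradicts the analysis of the NT direction in [4].

Section 2 defines the directions and the algorithm. Section 3 collects properties of $\psi$. Section 4 contains the examples and the converses, and Section 5 concludes.

We write $E$ for the identity, $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ for the Frobenius norm. The symmetric and skew parts of $A$ are $A^s$ and $A^a$, so that $\mathrm{Tr}A^2=\|A^s\|^2-\|A^a\|^2$. The letter $m$ always denotes the parameter in (1).

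## 2 Preliminaries

### 2.1 The central path

Let $C,A_1,\dots,A_\ell$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. We consider
$$\min\{C\bullet X: A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$
Both problems are assumed strictly feasible. The central path consists of the feasible pairs with $XS=\mu E$, $\mu>0$. Feasible directions lie in $\mathcal L\times\mathcal L^\perp$, where $\mathcal L^\perp=\mathrm{span}\{A_i\}$ and complements are taken among symmetric matrices.

Let $D\succ0$ be the NT scaling, and put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
The eigenvalues of $V$ are $v_i=\sqrt{\lambda_i(XS)/\mu}$. The proximity measures are $\Psi=\sum_i\psi(v_i)$ and $\delta=\frac12\|\psi'(V)\|$.

### 2.2 The search directions

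The unsymmetrized Newton system is
$$\Delta XS+X\Delta S=g(XS),\qquad(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp. \tag{2}$$
The *classical* right-hand side is $g(\lambda)=\mu-\lambda$, as in [4, (3)]. The *kernel* right-hand side is $g(\lambda)=-\mu v\psi'(v)$ with $v=\sqrt{\lambda/\mu}$, that is,
$$g(\lambda)=-2(m+1)\lambda+(m+2)\sqrt{\mu\lambda}+\phi(\lambda),\qquad \phi(\lambda)=m\mu(\mu/\lambda)^{m/2}. \tag{3}$$
In this case $g(XS)=-\mu DV\psi'(V)D^{-1}$. This is the right-hand side of [4, (13)], written in the same frame as the left-hand side (see also Remark 1).

The *classical direction* and the *kernel direction* are the corresponding minimizers of $\|\Delta XS+X\Delta S-g(XS)\|$ over $\mathcal L\times\mathcal L^\perp$. Put $Q=V^{-1}-V$ in the classical case and $Q=-\psi'(V)$ in the kernel case. The residual of (2) then equals
$$\mu DRD^{-1},\qquad R=D_XV+VD_S-VQ. \tag{4}$$
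If $R=0$, taking symmetric parts gives $D_X+D_S=Q$. So we recover the NT direction whenever (2) is solvable.

**Lemma 1.** *The minimizer is unique. If $X$, $S$ and all $A_i$ have the form $\mathrm{diag}(M,tE_N)$, with $t$ a scalar, then so have $\Delta X$ and $\Delta S$.*

*Proof.* If $\Delta XS+X\Delta S=0$, then $0=\Delta X\bullet\Delta S=-\|X^{1/2}\Delta SS^{-1/2}\|^2$, so both matrices vanish. This gives uniqueness. The least-squares problem is invariant under conjugation by $\mathrm{diag}(E,O)$ for every orthogonal $O$ of order $N$, and hence so is its solution. □

### 2.3 The generic interior-point algorithm

A *valid start* is a strictly feasible pair with $\Psi\le\tau$ at $\mu^0=X^0\bullet S^0/n$. We use the loop of [4] with one of the two directions above.

> **Input:** $\tau>0$, $0<\theta<1$, a valid start, and $0<\varepsilon<n\mu^0$. Set $\mu=\mu^0$.
>
> **While** $n\mu\ge\varepsilon$:
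> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi>\tau$: compute the direction, choose $\alpha$, and set $(X,S):=(X+\alpha\Delta X,\ S+\alpha\Delta S)$.

A step $\alpha\ge0$ is *feasible* if both new matrices are positive definite. Let $\alpha_{\max}$ be the supremum of the feasible steps, and let $f(\alpha)$ be the change in $\Psi$. Then
$$f'(0)=\tfrac12\psi'(V)\bullet(D_X+D_S). \tag{5}$$
For $0<\gamma<1$, a feasible step is *$\gamma$-safeguarded* if one of the following holds:

- $\alpha=0$ or $f'(\alpha)\le0$;
- $f(\alpha)\le0$ and $\alpha\le\gamma\alpha_{\max}$.

This includes exact line search, and Armijo backtracking from a fixed fraction of the distance to the boundary.

## 3 The kernel function

We have $\psi(1)=\psi'(1)=0$, and $\psi''(t)=(m+1)(2+mt^{-m-2})$ is decreasing. By [4, Lemmas 3 and 7],
$$\psi(t)\ge(m+1)(t-1)^2,\qquad \delta^2\ge(m+1)\Psi. \tag{6}$$
We also use [4, (24) and Lemma 8], which follow [9] and require only $D_X\bullet D_S=0$. With $d=\|D_X+D_S\|$ and $0\le\alpha d<v_{\min}$, they give
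$$f(\alpha)\le\alpha f'(0)+\tfrac14\alpha^2d^2\,\psi''(v_{\min}-\alpha d). \tag{7}$$

**Lemma 2.** *Both functions $g$ are decreasing and vanish at $\mu$. For $\lambda\ge\mu$ they satisfy $1\le-g'(\lambda)\le(m+2)^2$.*

*Proof.* The classical case is clear. In the kernel case, with $u=\sqrt{\mu/\lambda}$,
$$-g'=2(m+1)-\tfrac{m+2}2u+\tfrac{m^2}2u^{m+2}.$$
This gives the two bounds for $u\le1$. It is positive for $u\ge1$ because $m^2>m+2$. □

**Lemma 3.** *The function $f$ is convex.*

*Proof.* Up to positive factors, the three terms of (1) contribute
$$X\bullet S,\qquad -\mathrm{Tr}(S^{1/2}XS^{1/2})^{1/2},\qquad \mathrm{Tr}(S^{-1/2}X^{-1}S^{-1/2})^{m/2}$$
to $\Psi$. The first is affine along feasible directions. By results of Hiai (see [11, Theorem 1.1]), $\mathrm{Tr}(S^{p/2}X^pS^{p/2})^s$ is jointly concave for $p=1$, $s=1/2$, and jointly convex for $p=-1$, $s>0$. □

Define
$$\tau_m=\min_{t>0}\,[\psi(t)+\psi(3t)].$$

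**Lemma 4.** *We have*
$$6m-O(\log m)\le\tau_m\le\psi(3)=6m+3+3^{-m}<7m.$$
*If $L<\tau_m$, there is $\varrho=\varrho(m,L)<1$ such that $\Psi\le L$ implies $\frac13<v_i<3$ for all $i$ and $v_{\max}\le(1+2\varrho)v_{\min}$.*

*Proof.* Taking $t=1$ and $t=1/3$ gives $\tau_m\le\min\{\psi(3),\psi(1/3)\}$. A minimizing $t$ satisfies $t\le1$ and $\psi(t)\le7m$. Hence $t^{-m}\le9m$ and $t\ge1-O(m^{-1}\log m)$, so $\psi(3t)\ge6m-O(\log m)$.

The set of pairs $a\le b$ with $\psi(a)+\psi(b)\le L$ is compact. On it we have $a,b\in(\frac13,3)$. Also $b<3a$, since otherwise $1<3a\le b$ and $\psi(a)+\psi(3a)\le L$. The claim follows by compactness. □

## 4 Analysis of the algorithm

### 4.1 Failure after one update

Fix $m$, $\tau$ and $\gamma$. Choose $\beta\in(0,\frac12]$ with $\psi(\sqrt{1-\beta})+\psi(\sqrt{1+\beta})\le\tau$, and put
$$B=\frac8{\beta^2},\qquad \sigma=\frac\beta{2B},\qquad \eta=\frac1{100B^2},\qquad K=\Big(B+\frac2\eta\Big)^2.$$
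With $N=n-2$ and $\nu=N^{-1/2}$, the problem is
$$A_1=\mathrm{diag}(-1,0,\nu E_N),\qquad b_1=\sqrt N-1,\qquad C=\mathrm{diag}(0,K,(1+\nu)E_N). \tag{8}$$
We consider the feasible pairs
$$X=\mathrm{diag}\left(\begin{pmatrix}a&z/\sqrt K\\ z/\sqrt K&c/K\end{pmatrix},\,xE_N\right),\qquad S=\mathrm{diag}(y,K,sE_N), \tag{9}$$
where $x=1-\nu(1-a)$ and $s=1-\nu(y-1)$. By Lemma 1 the algorithm preserves this form.

The start is $a=c=y=1$, $z=\beta$. There $XS$ has eigenvalues $1\pm\beta,1,\dots,1$, so $\mu^0=1$ and the start is valid. From now on $\mu=1-\theta$, and we assume that $\omega:=\theta\sqrt N\ge4B$.

The idea is that progress requires $y$ to become large. The least-squares problem gives a heavy weight to the entry $z\sqrt K$ of $XS$, so $z$ hardly moves, and $X$ reaches the boundary first.

Let $\Omega$ be the set of positive definite pairs (9) with
$$1\le y\le B,\qquad a\le1,\qquad \max\{|z-\beta|,\ |c-1|,\ ay-1\}\le\sigma(y-1). \tag{10}$$
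It contains the start. Let $X_1,S_1$ be the leading blocks of order 2, and let $\lambda_1\le\lambda_2$ be the eigenvalues of
$$\hat M=S_1^{1/2}X_1S_1^{1/2}=\begin{pmatrix}ay&z\sqrt y\\ z\sqrt y&c\end{pmatrix}.$$
Put $G=-\sqrt N\,g(xs)$.

**Lemma 5.** *On $\Omega$ the following hold.*

*(i) $\beta/2\le z\le\frac34$, $\frac34\le c\le\frac54$, $a\ge1/B$ and $y<B$.*

*(ii) $\lambda_1<\lambda_2$ and $\frac34\le\lambda_2\le\frac52$.*

*(iii) $\frac34\le x,s\le1$, $xs\ge1-\theta/2$, $\omega/2\le G\le(m+2)^2\omega$ and $\Psi\ge\omega^2/16$.*

*Proof.* Since $\sigma(y-1)\le\beta/2\le\frac14$, we get the bounds on $z$ and $c$, and also $ay\le\frac54$. Positive definiteness gives $a>z^2/c\ge\beta^2/5$, and so $y<25/(4\beta^2)<B$. Part (ii) follows from $z\ne0$ and $c\le\lambda_2\le ay+c$.

Both $1-x$ and $1-s$ lie between $0$ and $\nu B\le\theta/4$. Thus $\theta/2\le xs-\mu\le\theta$, and Lemma 2 gives the bounds on $G$. Finally, (6) gives $\Psi\ge N(\sqrt{xs}-\sqrt\mu)^2\ge N\theta^2/16$. □

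Call a point of $\Omega$ *tame* if $|g(\lambda_i)|\le\eta\omega/2$ for $i=1,2$.

**Lemma 6.** *At a tame point, the direction satisfies*
$$\frac G3\le\Delta y\le2G,\qquad -2G\le\Delta a\le-\frac G{4B^2},\qquad |\Delta z|,\ |\Delta c|,\ |y\Delta a+a\Delta y|\le3\eta G. \tag{11}$$
*Every feasible step from a tame point ends in $\Omega$.*

*Proof.* Let $H=g(X_1S_1)=S_1^{-1/2}g(\hat M)S_1^{1/2}$. The entries of $g(\hat M)$ have modulus at most $\eta G$, and $1\le y\le K$. Hence
$$|H_{11}|,\ |H_{22}|,\ |H_{21}|,\ |H_{12}|/\sqrt K\ \le\ \eta G. \tag{12}$$
Put $u=y\Delta a+a\Delta y$. Since $\Delta x=\nu\Delta a$ and $\Delta s=-\nu\Delta y$, the squared residual of (2) is $\sum_{i=1}^5r_i^2$, where
$$r_1=u-H_{11},\qquad r_2=\Delta c-H_{22},\qquad r_3=\sqrt K\Delta z-H_{12},$$
$$r_4=\frac{y\Delta z+z\Delta y}{\sqrt K}-H_{21},\qquad r_5=s\Delta a-x\Delta y+G.$$
For any direction of this form,
$$\Delta y=\frac{y(G-r_5)+su}{xy+as},\qquad \Delta a=\frac{xu-a(G-r_5)}{xy+as},\qquad \tfrac34y\le xy+as\le2y. \tag{13}$$

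First consider the trial direction defined by $r_1=r_2=r_3=r_5=0$. It has $|\Delta z|\le\eta G$ and $|\Delta y|\le2G$, so
$$|r_4|\le\frac{(B\eta+2)G}{\sqrt K}+\eta G=2\eta G.$$
The minimizer therefore has $|r_i|\le2\eta G$ for all $i$. With (12), this gives the last three bounds in (11). Substituting in (13), we obtain
$$\tfrac12(1-5\eta)G\le\Delta y\le\tfrac43(1+5\eta)G,\qquad -\tfrac43(1+5\eta)G\le\Delta a\le-\frac{(1/B-5\eta)G}{2B}.$$
These imply the other bounds in (11).

Along the ray, $y$ increases and $a$ decreases. Moreover, $3\eta G\le9\eta\Delta y\le\sigma\Delta y$, and
$$(a+\alpha\Delta a)(y+\alpha\Delta y)\le ay+\alpha u$$
because $\Delta a\,\Delta y<0$. So all inequalities in (10), except possibly $y\le B$, persist along the ray. A feasible step reaching $y=B$ would give a point of $\Omega$ contradicting Lemma 5(i). Hence $y<B$ for all feasible steps. □

For the kernel direction, the barrier term $\phi$ could restore centrality very close to the boundary. The next lemma shows that safeguarded steps never get that close. Its constants depend only on $m$, $\beta$ and $\gamma$.

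**Lemma 7.** *For the kernel direction and all sufficiently large $\omega$, a $\gamma$-safeguarded step from a tame point ends at a tame point.*

*Proof.* On $\Omega$, both $g(\lambda_2)$ and $g(\lambda_1)-\phi(\lambda_1)$ are $O(1)$, uniformly in $\mu\le1$. It therefore suffices to show that after a positive step
$$\phi(\lambda_1)=O(\omega^{m/(m+2)}). \tag{14}$$

Suppose first that $f'(\alpha)\le0$. Evaluate all quantities at $\alpha$, and denote derivatives along the ray by dots. By Lemma 6 this point is in $\Omega$. By (11), the entries of $\hat M$ have derivatives $O(\omega)$, so $\dot\lambda_i=O(\omega)$. The derivative of $\psi(\sqrt{\lambda/\mu})$ with respect to $\lambda$ is $-g(\lambda)/(2\mu\lambda)$. Hence
$$2\mu f'(\alpha)=-\sum_{i=1}^2\frac{g(\lambda_i)\dot\lambda_i}{\lambda_i}-\frac{\sqrt Ng(xs)}{xs}(s\Delta a-x\Delta y)=-\frac{g(\lambda_1)\dot\lambda_1}{\lambda_1}+O(\omega^2). \tag{15}$$

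Let $q=ac-z^2=\lambda_1\lambda_2/y$, so that $0<q\le\frac52\lambda_1$. With $G$ taken at the initial point of the step, (11) gives
$$\dot q=c\Delta a+a\Delta c-2z\Delta z\le-\frac{3G}{16B^2}+\frac{15}2\eta G\le-\frac G{10B^2}.$$
Now $\dot\lambda_1/\lambda_1=\dot q/q+\Delta y/y-\dot\lambda_2/\lambda_2$, and the last two terms are $O(\omega)$. So there are constants $k,\lambda_*>0$ such that
$$\dot\lambda_1/\lambda_1\le-k\omega/\lambda_1\qquad\text{whenever }\lambda_1\le\lambda_*.$$

If $\lambda_1>\lambda_*$, then $\phi(\lambda_1)=O(1)$. Otherwise (3) yields
$$-\frac{g(\lambda_1)\dot\lambda_1}{\lambda_1}\ge2(m+1)\dot\lambda_1+k\omega\frac{\phi(\lambda_1)}{\lambda_1}.$$
By (15), we get $m(\mu/\lambda_1)^{(m+2)/2}=\phi(\lambda_1)/\lambda_1=O(\omega)$. This implies (14).

Suppose next that $f(\alpha)\le0$ and $0<\alpha\le\gamma\alpha_{\max}$. By the mean value theorem, $f'(\alpha')\le0$ for some $\alpha'\in(0,\alpha)$, so (14) holds at $\alpha'$. Write $\alpha$ as a convex combination of $\alpha'$ and $\alpha_{\max}$. The weight of $\alpha'$ is at least $1-\gamma$, so
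$$X(\alpha)\succeq(1-\gamma)X(\alpha'),\qquad S(\alpha)\succeq(1-\gamma)S(\alpha').$$
Therefore $\lambda_1(\alpha)\ge(1-\gamma)^2\lambda_1(\alpha')$, and $\phi(\lambda_1)$ grows by a factor of at most $(1-\gamma)^{-m}$. □

**Theorem 1.** *Let $m>4$, $\tau>0$ and $0<\gamma<1$. There is $\Lambda=\Lambda(m,\tau,\gamma)$ with the following property. If $\Lambda/\sqrt n\le\theta<1$, then on problem (8), from the valid start above, the first inner loop never ends*

*(i) for the classical direction, with any sequence of feasible steps;*

*(ii) for the kernel direction, with any sequence of $\gamma$-safeguarded steps.*

*In both cases $X\bullet S\ge(n-2)/2$ at every iterate.*

*Proof.* Taking $\Lambda$ large makes $\omega\ge\Lambda/\sqrt2$ as large as we need. In case (i), $|g(\lambda_i)|\le\frac52$ on $\Omega$, so every point of $\Omega$ is tame. In case (ii), the start is tame because $\lambda_1\ge\frac12$ there, and Lemma 7 applies inductively. By Lemma 6 all iterates lie in $\Omega$. Lemma 5(iii) then gives $\Psi\ge\omega^2/16>\tau$ and $X\bullet S\ge Nxs\ge N/2$. □

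**Remark 1.** Lemma 6 uses $H$ only through (12). These bounds also hold for the leading block of the symmetric matrix $-\mu V\psi'(V)$, whose eigenvalues are $g(\lambda_1)$ and $g(\lambda_2)$. So Theorem 1(ii) also covers system (13) of [4] exactly as printed.

### 4.2 Failure for all step sizes in a wide neighborhood

In the next example, the barrier term itself pushes the iterate toward the boundary.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. For $m>4$ and $\tau,n\ge c_0m$, there are a problem with one constraint and a valid start such that $X\bullet S\ge\frac34$ at every iterate. This holds for both directions, every $\theta$ and all feasible steps. In particular, the algorithm does not terminate if $\varepsilon$ is sufficiently small.*

*Proof.* Let $N=n-2$, and take
$$A_1=\mathrm{diag}(4,-1,0_N),\qquad b_1=-1,\qquad C=\mathrm{diag}\left(\begin{pmatrix}2&-1\\-1&1\end{pmatrix},E_N\right).$$
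We use pairs $X=\mathrm{diag}(X_1,xE_N)$ and $S=\mathrm{diag}(S_1,E_N)$, where
$$X_1=\begin{pmatrix}p&q\\q&1+4p\end{pmatrix},\qquad S_1=\begin{pmatrix}2-4y&-1\\-1&1+y\end{pmatrix}.$$
The least-squares problem splits into one for $x$ and one for $w=(p,q,y)$.

At the boundary point $w=0$, the matrix $X_1S_1$ has eigenvalues $\lambda_1=0$ and $\lambda_2=1$. Its spectral projectors are
$$\Pi_1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad \Pi_2=\begin{pmatrix}0&0\\-1&1\end{pmatrix}.$$
For a right-hand side $g_1\Pi_1+g_2\Pi_2$, the system at $w=0$ reads
$$\begin{pmatrix}2\Delta p-\Delta q&\Delta q-\Delta p\\ 2\Delta q-4\Delta p&4\Delta p-\Delta q+\Delta y\end{pmatrix}=\begin{pmatrix}g_1&0\\g_1-g_2&g_2\end{pmatrix}.$$
The left-hand side is injective in $\Delta w$. The least-squares solution satisfies the equations in the second column exactly, and has $\Delta q=\Delta p=(2g_2-g_1)/5$. If $g_2\le\min\{0,g_1\}$, it follows that
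$$\Delta p\le-(|g_1|+|g_2|)/10.$$

Near $w=0$, the least-squares solution is linear in $(g_1,g_2)$, with coefficients continuous in $w$. So there are absolute constants $r,k>0$ such that $\|w\|\le r$ implies $\lambda_1\le\frac14$, $\lambda_2\ge\frac34$, and
$$\Delta p\le-k\|\Delta w\|\qquad\text{whenever }g_2\le\min\{0,g_1\}. \tag{16}$$
By Lemma 2, the values $g_i=g(\lambda_i)$ satisfy this condition for both directions and every $\mu\le\frac34$.

Start at $w=(p_0,0,0)$, where $p_0(1+1/k)=r$. There $\varkappa=\lambda_2/\lambda_1$ is an absolute constant. Choose $x=\lambda_1(1-(\varkappa-1)/N)$, which makes $\mu^0=\lambda_1\le\frac14$.

Let $c_0=5\varkappa$, so that $N\ge(m+2)\varkappa$. The last $N$ eigenvalues of $V$ lie in $[1-\varkappa/N,1]$, and $\psi''\le6m(m+1)$ on this interval. Hence
$$\Psi\le\psi(\sqrt\varkappa)+3m(m+1)\varkappa^2/N\le(m+1)\varkappa+3m\varkappa\le\tau,$$
and the start is valid.

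Feasible steps keep $p>0$. By (16) and induction, the path of $w$ has total length at most $p_0/k$ and stays in the ball $\|w\|\le r$. Thus $X\bullet S\ge\lambda_2\ge\frac34$ throughout. For small $\varepsilon$, this is incompatible with the stopping conditions $\Psi\le\tau$ and $n\mu<\varepsilon$. □

### 4.3 Increase of the proximity function

For descent steps, we can identify the leading term of the critical threshold.

**Theorem 3.** *Let $m>4$ and $\tau>\psi(3)$, and let $n$ be sufficiently large in terms of $m$ and $\tau$. For every $\theta$ there are a problem with one constraint and a valid start with the following property. For all sufficiently small $\varepsilon$, the first kernel direction computed has $f(\alpha)>0$ for every feasible $\alpha>0$. Consequently, exact line search stalls. Moreover, the default step $\bar\alpha=[3(m+1)(m+2)\delta^{(m+2)/(m+1)}]^{-1}$ of [4] is infeasible.*

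*Proof.* Choose $\kappa>3$ with $\psi(\kappa)<\tau$. Let
$$V^0=\mathrm{diag}(1,1,\kappa,v,\dots,v),\qquad v^2=1-\frac{\kappa^2-1}{n-3}.$$
Then $\mathrm{Tr}(V^0)^2=n$, and $\Psi(V^0)\le\tau$ for large $n$. For matrices $D_1\succ0$ and $W$ of order 3, to be chosen below, put $D=\mathrm{diag}(D_1,E)$ and
$$X^0=DV^0D,\qquad C=S^0=D^{-1}V^0D^{-1},\qquad A_1=\mathrm{diag}(D_1^{-1}WD_1^{-1},0),\qquad b_1=A_1\bullet X^0.$$

The first inner iteration occurs at a value of $\mu$ that does not depend on $D_1$ or $W$. The trailing block contributes a fixed amount to $f'(0)$. So we restrict attention to the leading block, where $V=v_1\,\mathrm{diag}(1,1,\kappa)$ and $Q=-\psi'(V)$. The constraints there are $D_X\bullet W=0$ and $D_S\in\mathbb RW$.

For $e>0$ and $\xi\le0$, define
$$Z=\begin{pmatrix}e&1&e\\1&0&1\\-e&-1&-e\end{pmatrix},\qquad \Sigma=\begin{pmatrix}e&1&0\\1&0&0\\0&0&-e/\kappa\end{pmatrix},\qquad \Gamma=\frac2{\kappa-1}\begin{pmatrix}0&0&e\\0&0&1\\e&1&0\end{pmatrix}+\xi Q.$$
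Put $U=(\Sigma+\Gamma)/2$ and $W=(\Sigma-\Gamma)/2$. Direct calculation shows that $Z$ is nilpotent, that $UV+VW=v_1Z$, and that
$$4\,U\bullet W=2+e^2(1+\kappa^{-2})-\frac{8(1+e^2)}{(\kappa-1)^2}-\xi^2\|Q\|^2. \tag{17}$$
Since $\kappa>3$, we can fix $e$ so small that (17) is positive at $\xi=0$.

The function $\psi'(t)/t$ is strictly increasing, so $Q\bullet\Sigma>0$. Also
$$2\,Q\bullet W=Q\bullet\Sigma-\xi\|Q\|^2\ge Q\bullet\Sigma.$$
As $\xi$ decreases to the negative root of (17), the number $t=-(Q\bullet W)/(U\bullet W)$ therefore tends to $-\infty$.

The pair $D_X^*=Q+tU$, $D_S^*=tW$ satisfies the constraints. Its scaled residual (4) is $R=tv_1Z$, and $D_X^*+D_S^*=Q+t\Sigma$. Fix $\xi$ so close to the root that, for this pair,

- $f'(0)>0$, which is possible by (5) because $Q\bullet\Sigma>0$;
- the $(1,1)$ entry of $2V+\bar\alpha(D_X^*+D_S^*)$ is negative.

It remains to choose $D_1$ so that the kernel direction is close to this pair. Take an orthonormal basis in which $Z$ is strictly lower triangular, and let $D_1=\mathrm{diag}(T^2,T,1)$ in that basis. In $\|D_1RD_1^{-1}\|$, entries below the diagonal have weight at most $1/T$, and the others have weight at least 1. The pair $(D_X^*,D_S^*)$ has objective value $O(1/T)$. Hence the upper triangle of the minimizer's residual $R$, diagonal included, is $O(1/T)$.

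On the constraint space, the linear map sending $(D_X,D_S)$ to the upper triangle of $D_XV+VD_S$ is injective. To see this, let $(D_X,t'W)$ be in its kernel. Subtracting $t'v_1Z$ shows that $(D_X-t'U)V$ is strictly lower triangular. It is also similar to a symmetric matrix, so $D_X=t'U$. Then $0=D_X\bullet W=t'\,U\bullet W$, and $t'=0$.

Thus the minimizer tends to $(D_X^*,D_S^*)$ as $T\to\infty$, and it has the two listed properties for large $T$. The first property and Lemma 3 give $f(\alpha)>0$ for all feasible $\alpha>0$. The second shows that $\bar\alpha$ is infeasible. □

### 4.4 Iteration bound for small updates

We now prove the converses. Estimate (18) below is the analogue of Monteiro's estimate [7] for symmetrized directions.

**Lemma 8.** *Suppose that $v_{\max}\le(1+2\varrho)v_{\min}$ with $\varrho<1$. Put $\Sigma=D_X+D_S$ and $d=\|\Sigma\|$. For either direction,*
$$\|R^s\|\le\|R^a\|\le\tfrac12(v_{\max}-v_{\min})d,\qquad \|\Sigma-Q\|\le\varrho d. \tag{18}$$

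*Proof.* Let $Y=D^2RD^{-2}$. By (4), the normal equations state that $(YV)^s$ is orthogonal to the space of admissible $D_X$, and $(VY)^s$ to the space of admissible $D_S$. These spaces are orthogonal complements, so $(YV)^s\bullet(VY)^s=0$. In an eigenbasis of $V$, this reads
$$\sum_{i,j}(v_i+v_j)^2(Y^s_{ij})^2=\sum_{i,j}(v_i-v_j)^2(Y^a_{ij})^2.$$
Hence $\|Y^s\|\le\varrho\|Y^a\|$. It follows that $\mathrm{Tr}R^2=\mathrm{Tr}Y^2\le0$, which is the first inequality. The others follow from $\|D_X-D_S\|=d$ and
$$R^a_{ij}=\tfrac12(v_j-v_i)(D_X-D_S)_{ij},\qquad R^s_{ij}=\tfrac12(v_i+v_j)(\Sigma-Q)_{ij}.\qquad\square$$

**Theorem 4.** *Suppose that $L:=(\sqrt\tau+3(m+2)\theta\sqrt n)^2<\tau_m$, and let $\varrho=\varrho(m,L)$ be as in Lemma 4. With the kernel direction and exact line search, the algorithm terminates on every problem, from every valid start, after at most*
$$\left\lceil\frac{384\,m}{(1-\varrho)^2}\log\frac L\tau\right\rceil\left\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\right\rceil$$
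*inner iterations.*

*Proof.* The hypothesis implies $\theta\le\frac12$. So an update multiplies $V$ by $t=(1-\theta)^{-1/2}\le1+\theta$.

On $[1,\infty)$ we have $\psi'^2\le2\psi''(1)\psi$, so $\sqrt\psi$ has Lipschitz constant at most $m+2$ there. Since $\psi$ decreases on $(0,1]$ and $v_i<3$,
$$\sqrt{\psi(tv_i)}\le\sqrt{\psi(v_i)}+3(m+2)\theta.$$
By the triangle inequality, $\Psi\le L$ after the update. Exact line search preserves this bound.

By Lemmas 4 and 8, together with (5) and $\|Q\|=2\delta$,
$$f'(0)\le-\tfrac12(1-\varrho)d^2,\qquad \delta\le d\le\frac{2\delta}{1-\varrho}.$$
Put $M=24(m+1)(\delta+m)$ and $\alpha=(1-\varrho)/M$. Since $v_{\min}>\frac13$, we have $\alpha d\le2\delta/M\le v_{\min}/(m+2)$. The formula for $\psi'$ gives $mv_{\min}^{-m-1}\le2\delta+m$. Therefore
$$\psi''(v_{\min}-\alpha d)\le(m+1)(2+4mv_{\min}^{-m-2})\le(m+1)\big(2+12(2\delta+m)\big)\le M.$$
Now (7) yields
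$$f(\alpha)\le-\frac{(1-\varrho)^2\delta^2}{96(m+1)(\delta+m)}\le-\frac{(1-\varrho)^2}{384\,m}\Psi.$$
In the last step we used that $\delta^2/(\delta+m)$ is increasing, that $\delta\ge\sqrt{(m+1)\Psi}$ by (6), and that $\sqrt{(m+1)\Psi}\le3m$.

Exact line search does at least as well as this step. So the first factor in the statement bounds the length of each inner loop, and the second bounds the number of updates. □

For example, take $\tau=m/36$ and $\theta=\sqrt m/(18(m+2)\sqrt n)$. Then $L=m/9$, and (6) shows that $L<\tau_m$ and that $\varrho=\frac12$ is allowed. The bound becomes $O(m^{3/2}\sqrt n\log(n\mu^0/\varepsilon))$, which is the small-update order stated in [4].

**Proposition 1.** *Let $\tau\le m/400$ and $\theta\le1/(10\sqrt n)$. With the classical direction, full steps are feasible, and the length of each inner loop is bounded in terms of $m$ and $\tau$ alone.*

*Proof.* Let $\zeta=\|V^2-E\|$. By (6), $\Psi\le\tau$ implies $\|V-E\|\le\frac1{20}$, so $\zeta\le0.1025$. After an update,
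$$\zeta\le\frac{0.1025+\theta\sqrt n}{1-\theta}\le\frac14.$$

When $\zeta\le\frac14$, we have $v_{\min}\ge\sqrt3/2$ and $\frac12(v_{\max}-v_{\min})\le\zeta/\sqrt3$. So Lemma 8 applies with $\varrho=\frac16$. It gives $d\le\frac65\|Q\|\le1.4\zeta<v_{\min}$, and the full step is feasible.

The matrix $(V+D_X)(V+D_S)-E=R+D_XD_S$ has real eigenvalues, whose Euclidean norm is the new value $\zeta^+$. Hence
$$\zeta^+\le\|(R+D_XD_S)^s\|\le\zeta d/\sqrt3+d^2/2\le2\zeta^2\le\zeta/2.$$
Finally, for $\zeta\le\frac14$ the value of $\Psi$ is at most $\zeta^2$ times a constant depending only on $m$. □

## 5 Conclusion

We have determined how far the bounds of [4] extend to the least-squares solution of the unsymmetrized Newton system. For the kernel direction with exact line search and fixed $m$, the results are as follows.

| Threshold | Update | Worst case |
|---|---|---|
| $\tau<\tau_m$ | $\theta=c/\sqrt n$, with $c=c(m,\tau)$ small | $O(\sqrt n\log(n\mu^0/\varepsilon))$ iterations |
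| any $\tau>0$ | $\theta\ge\Lambda(m,\tau)/\sqrt n$ | no termination |
| $\tau>\psi(3)$, $n$ large | any $\theta$ | no termination |

Both $\tau_m$ and $\psi(3)$ equal $6m+O(\log m)$. For the classical direction and $\tau\le m/400$, the critical update also has order $1/\sqrt n$, and above it no choice of feasible step sizes helps. Thus the large-update bound of [4] depends on using the NT system in place of the unsymmetrized one.

Our examples use a common primal-dual step size and a valid start off the central path. We leave open whether exact line search can fail from an exact center, and what the sharp dependence of $\Lambda$ on $m$ is.
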